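\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{criterion}{Criterion}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Curl Pathology of Variable Splitting PINNs:\\ Sharp Convergence Thresholds for Nonlinear Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

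\begin{document}
\maketitle

\begin{abstract}
Variable splitting represents the gradient of a PDE solution by a second network and minimizes the residual of the resulting first-order system. Park, Song, and Kang proved for linear equations that if the loss tends to zero and the networks converge, then the limit is a solution. They left nonlinear equations open. We determine exactly when this guarantee holds for second-order equations that are uniformly elliptic in the Hessian. Suppose that the networks converge in $C^{0,\alpha}$. If the equation has divergence form up to an integrating factor, the guarantee holds for every $\alpha\ge0$. For every other smooth quasilinear equation, it holds if and only if $\alpha>1/3$ in dimension two, and if and only if $\alpha>1/2$ in higher dimensions. For every fully nonlinear equation, it holds only for $\alpha=1$. The thresholds are the same for all $L^p$ losses. Below them the failure can be total: there are uniquely solvable Dirichlet problems for which every smooth function with the correct boundary values is a limit. For Bellman equations with controlled diffusion, the smooth limits are exactly the supersolutions with those boundary values. The cause is the unmonitored curl of the auxiliary variable, and penalizing it restores a maximum-norm error bound.
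\end{abstract}

\section{Introduction}\label{sec:intro}

Many of the partial differential equations (PDEs) for which neural solvers are most wanted are nonlinear and are not in divergence form. The Bellman and Isaacs equations of stochastic control are the main examples. Physics-informed neural networks (PINNs) \cite{raissi} apply to such an equation, $F(x,u,Du,D^2u)=0$, because they need only its pointwise residual. To avoid second derivatives of the network, one often introduces an auxiliary variable $V$ and minimizes the residuals of
\begin{equation}\label{eq:split}
F(x,u,V,DV)=0,\qquad Du=V,
\end{equation}
together with a boundary loss.

Park, Song, and Kang \cite{psk} gave a theoretical reason to prefer this formulation, which they call variable splitting (VS-PINNs). They showed that a convergent sequence with vanishing PINN loss may miss the solution of a linear PDE, and that this cannot happen with VS-PINNs. The method extends verbatim to nonlinear PDEs, and they left its convergence there as an open problem. We therefore ask:
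\begin{center}
\textit{For which PDEs, and for which notion of convergence, does a convergent sequence\\ with vanishing variable splitting loss have a solution as its limit?}
\end{center}

A short example shows that the answer is not ``always''. The Bellman equation
\[
\max\{2D_{11}u+D_{22}u,\ D_{11}u+2D_{22}u\}=0
\]
on the unit disk, with zero boundary values, has the unique solution $0$. Let $s(t)$ be the distance from $t$ to $2\mathbb Z$, and put
\begin{equation}\label{eq:example}
u=1-|x|^2,\qquad V_n=-2x+\frac{s(n(x_1+x_2))}{n}\,(6,-6).
\end{equation}
The diagonal of $DV_n$ is $(4,-8)$ or $(-8,4)$ almost everywhere. Hence the PDE loss and the boundary loss are exactly zero, and $V_n\to Du$ uniformly. Yet $u$ is not the solution.

Our main result, Theorem \ref{thm:main}, answers the question for elliptic equations on the whole H\"older scale. Suppose that the loss tends to zero and that $(u_n,V_n)$ converges in $C^{0,\alpha}$, where $0\le\alpha\le1$. There are four cases.
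\begin{center}
\begin{tabular}{ll}
\hline
Equation & The limit must be a solution if and only if\\
\hline
divergence form, up to an integrating factor & $\alpha\ge0$\\
any other quasilinear equation, $d=2$ & $\alpha>1/3$\\
any other quasilinear equation, $d\ge3$ & $\alpha>1/2$\\
any fully nonlinear equation & $\alpha=1$\\
\hline
\end{tabular}
\end{center}
The positive statements need only the $L^1$ loss, and the counterexamples have vanishing $L^\infty$ loss. Thus the linear theorem of \cite{psk} rests on divergence structure, and it extends to no equation in our class that lacks this structure.

Section \ref{sec:prelim} fixes the setting and states the classification. Section \ref{sec:failure} constructs the spurious limits. Section \ref{sec:conv} proves convergence above the thresholds, analyzes a curl penalty, and discusses the consequences. Section \ref{sec:conclusion} concludes.

\subsection{Related Works}
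\begin{itemize}
\item \textbf{First-order residual minimization.}
First-order least squares is classical for linear divergence-form equations \cite{cai}. Neural versions include \cite{lyu,bersetche,psk}, and \cite{lyu} applies \eqref{eq:split} to the Monge--Amp\`ere equation. Qiu and Zhang \cite{qiu} use the same functional for linear non-divergence equations. They obtain norm equivalence when the coefficients are smooth enough to pass to divergence form, and note that they cannot prove it otherwise. Gallistl \cite{gallistl} constrains the curl of the auxiliary variable. Lakkis and Mousavi \cite{lm1,lm2} penalize it, prove coercivity under a Cordes condition, and apply their method to fully nonlinear equations. These works give sufficient conditions for stability. To our knowledge, no earlier work characterizes the nonlinear equations for which \eqref{eq:split} suffices or finds the thresholds above.

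\item \textbf{Failure of residual minimization.}
The counterexample in \cite{psk} uses an operator that degenerates at the boundary. Wang et al.\ \cite{wang} show that the $L^p$ PINN loss is unstable for certain Hamilton--Jacobi--Bellman equations when $p$ is small. Esteve-Yag\"ue, Tsai, and Osher \cite{eto} study spurious critical points and the failure to select entropy or viscosity solutions. The failure found here is of another kind. It occurs in the interior, for uniformly elliptic equations with smooth solutions, and for every $p$.

\item \textbf{Oscillations and H\"older thresholds.}
Our fully nonlinear construction uses convex integration and laminates \cite{gromov,muller}. The quasilinear construction is modeled on the generation of Lie brackets by fast oscillations \cite{sussmann}, and its planar obstruction is the Blaschke curvature of a web \cite{blaschke}. The exponent $1/2$ is that of Young integration \cite{young}. The exponent $1/3$ comes from a cubic error term, as in Onsager's problem \cite{cet}. Lemma \ref{lem:sewing} adapts the sewing and reconstruction arguments of \cite{gubinelli,hairer}, with a mollifier of the kind used in \cite{moinat}.
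\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $d\ge2$ and $\Omega\subset\bR^d$ is a bounded smooth domain. The symbol $\omega$ denotes a smooth subdomain, possibly $\Omega$ itself, and $\bB_\ell(y)$ denotes a ball. We set $(DV)_{ij}=D_iV_j$, $(\xi\otimes a)_{ij}=\xi_ia_j$, $A:M=\sum a_{ij}M_{ij}$, and $\curl V=DV-DV^{\mathrm T}$. The divergence is $D\cdot$, and $C^{0,0}$ means $C^0$.

A \emph{state} is a point $w=(x,z,v)$ of $\cW=\bar\Omega\times\bR\times\bR^d$. The state of a pair $(u,V)$ at $x$ is $w(x)=(x,u(x),V(x))$. For $F:\cW\times\bR^{d\times d}\to\bR$, we write
\[
F[u,V](x)=F(w(x),DV(x)),\qquad F[u]=F[u,Du].
\]

\subsection{PDEs and Their Classes}
We consider the Dirichlet problem
\begin{equation}\label{eq:pde}
F[u]=0\ \text{ in }\omega,\qquad u=g\ \text{ on }\partial\omega,
\end{equation}
with $g$ continuous. Since $DV$ need not be symmetric, an implementation of \eqref{eq:split} must define $F$ on all matrices. We allow any definition that satisfies the following condition.

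\begin{assumption}\label{as:ell}
$F$ is continuous. For every compact set of states there are $\nu,\Lambda>0$ such that, for $w$ in that set, $M,M'\in\bR^{d\times d}$, $|\xi|=1$, and $t\ge0$,
\[
|F(w,M)-F(w,M')|\le\Lambda|M-M'|,\qquad F(w,M+t\,\xi\otimes\xi)-F(w,M)\ge\nu t .
\]
\end{assumption}

Let $K(w)=\{M:F(w,M)=0\}$. Every line in a direction $\xi\otimes\xi$, or in the direction $I$, meets $K(w)$ exactly once. We call $F$ \emph{quasilinear} if every $K(w)$ is an affine hyperplane, and \emph{fully nonlinear} otherwise.

In the quasilinear case, $K(w)=\{M:A(w):M+B(w)=0\}$ with $\xi^{\mathrm T}A\xi\neq0$ for $\xi\ne0$. We normalize $\tr A=1$, so that $\xi^{\mathrm T}A\xi>0$. The matrix $A=(a_{ij})$ is invertible but need not be symmetric.

\begin{assumption}\label{as:smooth}
If $F$ is quasilinear, then $A$ and $B$ are smooth on $\cW$.
\end{assumption}

This is automatic for smooth $F$, by the implicit function theorem. Both assumptions are in force from now on. Since $M-(A:M+B)I\in K(w)$, the quantities $|F|$ and $|A:M+B|$ are comparable on compact sets of states. All sequences in the classification are uniformly bounded, so in the quasilinear case we may and do take $F=A:M+B$.

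\begin{definition}
A quasilinear $F$ is \emph{conservative} if there are smooth functions $\mu:\cW\to(0,\infty)$ and $\Phi:\cW\to\bR^d$ with $\mu a_{ij}=\partial_{v_j}\Phi_i$ for all $i,j$.
\end{definition}

In this case $\mu F[u,V]$ equals $D\cdot[\Phi(x,u,V)]$ plus terms that do not involve $DV$. Smooth linear and semilinear equations are conservative, and so is the minimal surface equation.

\subsection{Variable Splitting PINNs (VS-PINNs)}
For $1\le p\le\infty$ and $(u,V)\in C^1(\bar\omega,\bR\times\bR^d)$, the loss of \cite{psk} is
\[
\cL^{VS}_p(u,V)=\|F[u,V]\|_{L^p(\omega)}+\|Du-V\|_{L^p(\omega)}+\|u-g\|_{L^p(\partial\omega)} .
\]
Fixed positive weights would make no difference. Following \cite{psk}, we judge a sequence $(u_n,V_n)$ of such pairs by two criteria, and we let the strength of the second one vary.

\begin{criterion}\label{cr:loss}
$\cL_p^{VS}(u_n,V_n)\to0$.
\end{criterion}
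\begin{criterion}\label{cr:conv}
$(u_n,V_n)$ converges in the norm of $C^{0,\alpha}(\bar\omega)$.
\end{criterion}

\begin{definition}
A function $u$ is a \emph{$(p,\alpha)$-limit} if $u=\lim u_n$ for a sequence that satisfies both criteria. Variable splitting is \emph{$(p,\alpha)$-reliable} for $F$ if, for all $\omega$ and $g$, every $(p,\alpha)$-limit belongs to $C^2(\omega)$ and solves \eqref{eq:pde}.
\end{definition}

The loss is continuous in the $C^1$ norm, and $\tanh$ networks are dense in $C^1(\bar\omega)$ \cite{hornik}. Restricting the sequences to such networks therefore gives the same limits.

\begin{theorem}[Classification]\label{thm:main}
Let $1\le p\le\infty$ and $0\le\alpha\le1$. Variable splitting is $(p,\alpha)$-reliable for $F$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $F$ is conservative;
\item[(ii)] $F$ is quasilinear, $d=2$, and $\alpha>1/3$;
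\item[(iii)] $F$ is quasilinear, $d\ge3$, and $\alpha>1/2$;
\item[(iv)] $\alpha=1$.
\end{enumerate}
In all other cases there is a smooth $(p,\alpha)$-limit that violates the equation.
\end{theorem}

\subsection{The Obstruction to Divergence Form}
Let $F$ be quasilinear. We regard $(x,z)$ as parameters and let $\dd$ be the exterior derivative in $v$. Define the one-forms
\[
\theta_i=\sum_j a_{ij}\,\dd v_j,\qquad \theta_\xi=\sum_i\xi_i\theta_i,
\]
so that $A:DV=\sum_i\theta_i(D_iV)$.

\begin{lemma}\label{lem:eta}
Suppose that $\theta_\xi\wedge\dd\theta_\xi=0$ at a state for all $\xi\in\bR^d$, which is automatic if $d=2$. Then there is a unique covector $\eta$ with $\dd\theta_i=\eta\wedge\theta_i$ at that state for all $i$. If the hypothesis holds at every state, then $\eta$ is smooth.
\end{lemma}
\begin{proof}
Define a skew bilinear map by $T(X,Y)_i=\dd\theta_i(A^{-1}X,A^{-1}Y)$. The hypothesis says that $\xi\cdot T(X,Y)=0$ whenever $\xi\perp X,Y$. Thus $T(X,Y)\in\operatorname{span}\{X,Y\}$. For $X\ne0$, the map induced by $T(X,\cdot)$ on $\bR^d/\bR X$ preserves every line, so it is a scalar $e(X)$. We have $(d-1)e(X)=\tr T(X,\cdot)$, so $e$ is linear. Skew symmetry gives $T(X,Y)=e(X)Y-e(Y)X$. Set $\eta=e\circ A$. The trace formula gives uniqueness and smoothness.
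\end{proof}

For $d=2$, define $\kappa$ by $\dd\eta=\kappa\,\theta_1\wedge\theta_2$. This is the Blaschke curvature of the web given by $\theta_1$, $\theta_2$, and $\theta_1+\theta_2$. The \emph{obstruction set} $\cO$, which is open in $\cW$, and the \emph{order} $m$ are
\[
\begin{array}{lll}
\cO=\{\kappa\ne0\}, & m=3, &\text{if } d=2,\\[2pt]
\cO=\{\theta_\xi\wedge\dd\theta_\xi\ne0\text{ for some }\xi\},\quad & m=2, &\text{if } d\ge3 .
\end{array}
\]
The thresholds in (ii) and (iii) are both $1/m$. Multiplying $A$ by a smooth positive function does not change $\cO$.

\begin{lemma}\label{lem:obstruction}
$F$ is conservative if and only if $\cO$ is empty.
\end{lemma}
\begin{proof}
If $\mu\theta_i=\dd\Phi_i$, then $\dd\theta_i=\eta\wedge\theta_i$ with the closed form $\eta=-\dd\log\mu$, so $\cO$ is empty. Conversely, if $\cO$ is empty, then Lemma \ref{lem:eta} applies everywhere. For $d=2$ we have $\dd\eta=0$ by definition. For $d\ge3$, differentiating $\dd\theta_i=\eta\wedge\theta_i$ gives $\dd\eta\wedge\theta_i=0$ for every $i$, which again forces $\dd\eta=0$. The Poincar\'e lemma on $\bR^d$, with parameters, gives $\eta=-\dd\log\mu$. Each $\mu\theta_i$ is then closed, and a second application gives $\Phi_i$.
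\end{proof}

Every quasilinear equation has an approximate conservation law near a given state $w_0=(x_0,z_0,v_0)$. Let $\eta_0$ be the constant covector $\eta(w_0)$ if $d=2$, and let $\eta_0=0$ if $d\ge3$. With $v_s=v_0+s(v-v_0)$, put
\begin{equation}\label{eq:muPhi}
\mu_{w_0}(v)=e^{-\eta_0\cdot(v-v_0)},\qquad
\Phi_{w_0}(x,z,v)=\int_0^1\mu_{w_0}(v_s)A(x,z,v_s)(v-v_0)\,\dd s .
\end{equation}
The homotopy formula for differential forms gives
\begin{equation}\label{eq:homotopy}
\cR_i:=\mu_{w_0}\theta_i-\dd(\Phi_{w_0})_i=\int_0^1 s\;\dd(\mu_{w_0}\theta_i)\big|_{(x,z,v_s)}(v-v_0,\,\cdot\,)\,\dd s .
\end{equation}
If $d=2$, then $\dd(\mu_{w_0}\theta_i)=\mu_{w_0}(\eta-\eta_0)\wedge\theta_i$, which vanishes at $w_0$. Hence, in every dimension and uniformly on compact sets,
\begin{equation}\label{eq:approx}
|\mu_{w_0}A-\partial_v\Phi_{w_0}|\le C|w-w_0|^{m-1}.
\end{equation}

\section{Failure Mode of VS-PINNs}\label{sec:failure}
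This section proves the necessity part of Theorem \ref{thm:main}. In both constructions $u$ is kept fixed and only $V$ is perturbed.
\begin{enumerate}
\item Theorem \ref{thm:quasi} shows that, on $\cO$, a perturbation that is small in $C^{0,1/m}$ can produce any prescribed change in the residual.
\item Theorem \ref{thm:laminate} and Lemma \ref{lem:geometry} show that, for a fully nonlinear equation, a small perturbation with bounded gradient can cancel a nonzero residual.
\end{enumerate}

\subsection{Quasilinear Equations}
We first find periodic profiles whose residual is constant to leading order.

\begin{lemma}\label{lem:cell}
Every state in $\cO$ has a neighborhood $U\subset\cW$ with the following property. There are a smooth nowhere vanishing function $c$ on $U$ and a smooth map $Z(w,\varepsilon,y)\in\bR^d$, defined for $w\in U$ and small $|\varepsilon|$ and $2\pi$-periodic in each $y_i$, such that $Z(w,0,y)=0$ and
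\begin{equation}\label{eq:cell}
A(x,z,v+Z):D_yZ=\varepsilon^mc(w)+O(|\varepsilon|^{m+1})
\end{equation}
uniformly in $y$ and locally uniformly in $w=(x,z,v)$.
\end{lemma}
\begin{proof}
\emph{The case $d\ge3$.} At the given state, $\theta_\xi\wedge\dd\theta_\xi$ is a nonzero polynomial in $\xi$, so it is nonzero for some $\xi\in\mathbb Z^d$. Near that state, choose vectors $X,Y,E$ depending smoothly on $w$ such that
\[
\theta_\xi(X)=\theta_\xi(Y)=0,\qquad\theta_\xi(E)=1,\qquad c:=\tfrac12\,\dd\theta_\xi(X,Y)\neq0 .
\]
Define the bilinear form $b(X',Y')=\sum_{i,j,k}\xi_i\,\partial_{v_k}a_{ij}(w)X'_kY'_j$. For $Z_1(s)=X\cos s+Y\sin s$, the mean of $b(Z_1,Z_1')$ is $\frac12(b(X,Y)-b(Y,X))=c$. Hence
\[
Z_2(s)=E\int_0^s\big(c-b(Z_1,Z_1')\big)
\]
is periodic. Take $Z=\varepsilon Z_1(\xi\cdot y)+\varepsilon^2Z_2(\xi\cdot y)$. The left side of \eqref{eq:cell} is
\[
\varepsilon\,\theta_\xi(Z_1')+\varepsilon^2\big(\theta_\xi(Z_2')+b(Z_1,Z_1')\big)+O(|\varepsilon|^3)=\varepsilon^2c+O(|\varepsilon|^3).
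\]

\emph{The case $d=2$.} Use \eqref{eq:muPhi} with base state $w$. The map
\[
Z\mapsto q=\Phi_w(x,z,v+Z)=A(w)Z+O(|Z|^2)
\]
is a local diffeomorphism that depends smoothly on $w$, so it suffices to choose $q$. In the coordinates $q$ we have $\theta_i=\dd q_i+O(|q|)$ and
\[
\eta-\eta_0=\sum_{k,l}P_{kl}\,q_k\,\dd q_l+O(|q|^2),\qquad P_{12}-P_{21}=\kappa(w).
\]
Since $\int_0^1s^2\,\dd s=1/3$, formula \eqref{eq:homotopy} gives
\[
\cR_i=\frac13\sum_{k,l}P_{kl}\,q_k\,(q_l\,\dd q_i-q_i\,\dd q_l)+O(|q|^3).
\]
Take $q=\varepsilon Q(y)+\varepsilon^3\tilde Q(w,y)$, where $Q$ is the divergence-free field
\[
Q=\big(-\sin y_2-\sin(y_1+y_2),\ \sin y_1+\sin(y_1+y_2)\big).
\]
Then
\[
\mu_wA:D_yZ=D\cdot q+\sum_i\cR_i(D_iq)=\varepsilon^3\big(D\cdot\tilde Q+f\big)+O(\varepsilon^4),\qquad
f=-\frac13\sum_{k,l}P_{kl}\,Q_k\,(Q\cdot D)Q_l .
\]
Write $\langle\cdot\rangle$ for the mean in $y$. The matrix $J_{kl}=\langle Q_k(Q\cdot D)Q_l\rangle$ is skew because $D\cdot Q=0$, and
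\[
J_{12}=\langle Q_1^2\cos y_1\rangle+\langle Q_1^2\cos(y_1+y_2)\rangle+\langle Q_1Q_2\cos(y_1+y_2)\rangle=\tfrac12+0+\tfrac14 .
\]
Thus $c:=\langle f\rangle=-\kappa(w)/4\ne0$. Let $\tilde Q=D\Delta^{-1}(c-f)$ on the torus. Dividing by $\mu_w=1+O(|\varepsilon|)$ gives \eqref{eq:cell}.
\end{proof}

\begin{theorem}\label{thm:quasi}
Let $F$ be quasilinear and $(u,V)\in C^1(\bar\omega)$. Let $h\in C(\bar\omega)$ vanish at every $x$ with $w(x)\notin\cO$. Then there are $V_n\in C^1(\bar\omega)$ such that
\[
V_n\to V\ \text{ in }C^{0,1/m}(\bar\omega),\qquad F[u,V_n]\to F[u,V]+h\ \text{ uniformly.}
\]
\end{theorem}
\begin{proof}
First let $h=\sigma\chi^mc(w(x))$, where $\sigma=\pm1$, the data $(U,c,Z)$ come from Lemma \ref{lem:cell}, and $\chi\in C^\infty(\bar\omega)$ satisfies $w(\supp\chi)\subset U$.

\emph{Step 1: one oscillation.} Fix $N\in\mathbb N$. For large $\lambda$, put $\varepsilon=(N\lambda)^{-1/m}$ and
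\[
W(x)=Z\big(w(x),\varepsilon\chi(x),\sigma\lambda x\big),
\]
extended by zero outside $\supp\chi$. Since $Z$ vanishes at $\varepsilon=0$, we have $W\in C^1(\bar\omega)$ and $DW=\sigma\lambda D_yZ+O(\varepsilon)$. Because $\lambda\varepsilon^m=1/N$, formula \eqref{eq:cell} gives
\begin{equation}\label{eq:onestep}
F[u,V+W]\to F[u,V]+N^{-1}\sigma\chi^mc(w)\quad\text{uniformly as }\lambda\to\infty .
\end{equation}
For all sufficiently large $\lambda$ we also have
\begin{equation}\label{eq:size}
|W|\le C_0(N\lambda)^{-1/m},\qquad|DW|\le C_0\lambda(N\lambda)^{-1/m}.
\end{equation}
Here $C_0$ depends only on $Z$, $\chi$, and a compact subset of $U$ containing $w(\supp\chi)$. The size of $DV$ affects how large $\lambda$ must be, but it does not affect $C_0$.

\emph{Step 2: many separated frequencies.} Fix a compact neighborhood of $w(\supp\chi)$ in $U$. Apply Step 1 successively $N$ times, each time to the field just obtained. This gives $W_1,\dots,W_N$ with frequencies $\lambda_{j+1}\ge2\lambda_j$. Choose each frequency so large that $\|W_j\|_\infty$ and the error in \eqref{eq:onestep} are at most $N^{-2}$. The states then move by at most $1/N$, so for large $N$ they stay in the fixed neighborhood. For $S_N=\sum_jW_j$ we obtain
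\[
F[u,V+S_N]=F[u,V]+h+O(1/N).
\]
By \eqref{eq:size} and the geometric growth of the frequencies,
\[
|S_N(x)-S_N(x')|\le CN^{-1/m}\sum_j\lambda_j^{-1/m}\min\{1,\lambda_j|x-x'|\}\le CN^{-1/m}|x-x'|^{1/m}.
\]
Thus $S_N\to0$ in $C^{0,1/m}$, which proves the theorem for this $h$.

\emph{Step 3: general $h$.} Approximate $h$ uniformly by a continuous function whose support is a compact subset of $w^{-1}(\cO)$. Split it by a finite partition of unity subordinate to sets $w^{-1}(U)$. Divide each piece by $c(w)$, and approximate the $m$-th roots of its positive and negative parts by smooth functions. This shows that $h$ is a uniform limit of finite sums of terms $\sigma\chi^mc(w)$. Apply Step 2 to the terms of such a sum in turn. Each application changes $V$ arbitrarily little in $C^{0,1/m}$. Hence the inclusions $w(\supp\chi)\subset U$ persist, and the remaining factors $c(w)$ change arbitrarily little.
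\end{proof}

The next corollary describes the effect on a fixed Dirichlet problem.

\begin{corollary}\label{cor:quasi}
Let $F$ be quasilinear, and let $u\in C^2(\bar\omega)$ satisfy $u=g$ on $\partial\omega$.
\begin{enumerate}
\item[(a)] If $F[u]=0$ wherever $(x,u,Du)\notin\cO$, then $u$ is a $(p,1/m)$-limit for every $p\le\infty$. In particular, if $\cO=\cW$, then every such $u$ is a limit.
\item[(b)] If $A$ is real analytic in $\Omega\times\bR\times\bR^d$ and $F$ is not conservative, then $u$ is a $(p,1/m)$-limit for every $p<\infty$.
\item[(c)] Let $u\in C^{2,\beta}(\bar\omega)$, with $0<\beta<1$, solve \eqref{eq:pde}. Suppose that the linearized Dirichlet problem at $u$ is an isomorphism onto $C^{0,\beta}(\bar\omega)$, and that $(x,u,Du)\in\cO$ at one point. Then, for every $p$, there are $(p,1/m)$-limits arbitrarily close to $u$ that are not solutions.
\end{enumerate}
\end{corollary}
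\begin{proof}
For (a), use Theorem \ref{thm:quasi} with $V=Du$ and $h=-F[u]$.

For (b), Lemma \ref{lem:obstruction} and analyticity show that $\cW\setminus\cO$ is a null set. By Fubini's theorem, there are arbitrarily small constants $s\in\bR$ and $b\in\bR^d$ such that $(x,u+s,Du+b)\in\cO$ on an open set of full measure in $\omega$. Let $0\le\chi\le1$ be a cutoff supported in that set. Apply Theorem \ref{thm:quasi} to $(u+s,Du+b)$ with $h=-\chi F[u+s,Du+b]$. The remaining residual $(1-\chi)F[u+s,Du+b]$ can be made arbitrarily small in $L^p$.

For (c), let $\chi\neq0$ be a smooth cutoff supported where the state of $u$ lies in $\cO$. For small $t$, the inverse function theorem gives $u_t$ with $F[u_t]=t\chi$, $u_t=g$ on $\partial\omega$, and $u_t\to u$ in $C^{2,\beta}$ as $t\to0$. Apply (a) to $u_t$.
\end{proof}

\subsection{Fully Nonlinear Equations}
Given unit vectors $\xi_1,\dots,\xi_k$ and radii $R_1,\dots,R_k>0$, set $F_0^-=F_0^+=F$ and
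\[
F_j^-(w,M)=\min_{|a|\le R_j}\max_\pm F_{j-1}^-(w,M\pm\xi_j\otimes a),\qquad
F_j^+(w,M)=\max_{|a|\le R_j}\min_\pm F_{j-1}^+(w,M\pm\xi_j\otimes a).
\]
These operators satisfy Assumption \ref{as:ell}. Taking $a=0$ shows that $F_j^-\le F_{j-1}^-\le F\le F_{j-1}^+\le F_j^+$.

\begin{theorem}\label{thm:laminate}
Let $u\in C^2(\bar\omega)$ satisfy $F_k^-[u]\le0\le F_k^+[u]$. Then there is a sequence $V_n$, bounded in $C^1(\bar\omega)$, such that $V_n\to Du$ and $F[u,V_n]\to0$ uniformly. If $u=g$ on $\partial\omega$, then $u$ is a $(p,\alpha)$-limit for all $p\le\infty$ and $\alpha<1$.
\end{theorem}
\begin{proof}
We show by downward induction on $j$ that there is a sequence $V_n$, bounded in $C^1$ and uniformly convergent to $Du$, such that
\[
F_j^-[u,V_n]\le\tau_n,\qquad F_j^+[u,V_n]\ge-\tau_n,\qquad0\le\tau_n\to0 .
\]
For $j=k$, take $V_n=Du$. The case $j=0$ is the first assertion, and the second follows by interpolation between $C^0$ and $C^1$.

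Assume the claim for some $j\ge1$. Write $V=V_n$, $\tau=\tau_n$, and $\xi=\xi_j$. Let $E$ be the closed ball of radius $R_j$ in $\xi^\perp$. For $a'\in E$, evaluate $F_{j-1}^\pm$ at
\[
\big(w(x),\ DV(x)+\xi\otimes(a'+t\xi)\big).
\]
Let $t_1(x,a')$ be the value of $t$ at which $F_{j-1}^+=-\tau$, and let $t_2(x,a')$ be the value at which $F_{j-1}^-=\tau$. These functions are continuous and bounded independently of $n$, and $t_1\le t_2$. The admissible perturbations form the set
\[
S_x=\{a'+t\xi:\ a'\in E,\ t_1(x,a')\le t\le t_2(x,a')\}.
\]

We claim that $S_x$ contains a pair $\pm a_x$. Consider the closed subsets
\[
\{a':t_1(x,a')+t_1(x,-a')\le0\},\qquad\{a':t_2(x,a')+t_2(x,-a')\ge0\}
\]
of $E$. They are nonempty because $F_j^+[u,V]\ge-\tau$ and $F_j^-[u,V]\le\tau$, respectively. They cover $E$ because $t_1\le t_2$. Since $E$ is connected, they have a common point $a'$. The intervals $[t_1(x,a'),t_2(x,a')]$ and $[-t_2(x,-a'),-t_1(x,-a')]$ then share a point $t$, and $a_x=a'+t\xi$ proves the claim.

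Next we build a loop that stays near $S_x$ and has mean zero. Let $\pi_x:E+\bR\xi\to S_x$ truncate the coordinate $t$ to $[t_1,t_2]$. This map is jointly continuous. Given $\delta>0$, compactness gives a finite partition of unity $\chi_l$ on $\bar\omega$, and vectors $a_l$ among the $a_x$, such that $|\pi_x(\pm a_l)\mp a_l|\le\delta$ on $\supp\chi_l$.

Let $\zeta_0(x,\cdot)$ be the $1$-periodic step function with values $a_1,-a_1,a_2,-a_2,\dots$ on consecutive intervals of lengths $\chi_1(x)/2,\chi_1(x)/2,\chi_2(x)/2,\chi_2(x)/2,\dots$. It has mean zero. Mollify it in the periodic variable $s$, at a fixed scale so small that it changes only on a set of measure at most $\delta$ per period. The result $\zeta_1$ is continuous in $(x,s)$. Hence $\pi_x(\zeta_1)$ is continuous, takes values in $S_x$, and has mean $O(\delta)$. Approximate it uniformly by a smooth function and subtract the mean. This gives a smooth function $\zeta(x,s)$ with mean zero in $s$ and $\operatorname{dist}(\zeta(x,s),S_x)=O(\delta)$.

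Let $\Gamma(x,s)=\int_0^s\zeta(x,s')\,\dd s'$, which is periodic in $s$, and set $V'=V+\lambda^{-1}\Gamma(x,\lambda\xi\cdot x)$. Then
\[
V'=V+O(1/\lambda),\qquad DV'=DV+\xi\otimes\zeta(x,\lambda\xi\cdot x)+O(1/\lambda).
\]
Choose $\delta$ small and then $\lambda$ large. We obtain $|V'-V|\le1/n$, $F_{j-1}^-[u,V']\le\tau+1/n$, and $F_{j-1}^+[u,V']\ge-\tau-1/n$. Since the sets $S_x$ are bounded independently of $n$, so is $DV'$. This completes the induction.
\end{proof}

It remains to show that the hypothesis of Theorem \ref{thm:laminate} is weaker than the equation. The matrix that witnesses this must be symmetric, because it has to be a Hessian.

\begin{lemma}\label{lem:geometry}
If $K(w)$ is not a hyperplane, then for suitable $k$, $\xi_j$, and $R_j$ there is a symmetric matrix $S$ with
\[
F_k^-(w,S)<0<F_k^+(w,S),\qquad F(w,S)\ne0 .
\]
\end{lemma}
\begin{proof}
We suppress $w$. The set $K_j=\{F_j^-\le0\le F_j^+\}$ contains $K_{j-1}$. It also contains every $M$ such that $M\pm\xi_j\otimes a\in K_{j-1}$ for some $|a|\le R_j$.

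\emph{Step 1: $K_1\ne K$ for some $\xi_1,R_1$.} Suppose not. For any $M$ and unit $\xi$, the slice $\{a:M+\xi\otimes a\in K\}$ is a continuous graph over $\xi^\perp$ that is closed under midpoints. It is therefore a hyperplane in $\bR^d$. The function $a\mapsto|F(M+\xi\otimes a)|$ is comparable to the distance from this hyperplane. It changes by at most $\Lambda|M-M'|$ when $M$ is replaced by $M'$. Hence all the slices for a fixed $\xi$ are parallel to one linear hyperplane $\Pi_\xi$. It follows that $K$ is invariant under translation by
\[
T=\operatorname{span}\{\xi\otimes a:\ |\xi|=1,\ a\in\Pi_\xi\}.
\]

Define $G(M)$ by $M-G(M)I\in K$. This function is $T$-invariant. By Assumption \ref{as:ell}, it is Lipschitz and increases at a rate of at least $\nu/(\Lambda\sqrt d)$ in every direction $\xi\otimes\xi$. Its gradient $A_0$ at a point of differentiability is thus orthogonal to $T$ and satisfies $\xi^{\mathrm T}A_0\xi>0$.

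If $A_1$ is any matrix orthogonal to $T$, then $A_1^{\mathrm T}\xi$ and $A_0^{\mathrm T}\xi$ are both normal to $\Pi_\xi$. So every $\xi$ is an eigenvector of $(A_0^{\mathrm T})^{-1}A_1^{\mathrm T}$, and $A_1$ is a multiple of $A_0$. Therefore $T$ has codimension one, and $I\notin T$. As $K$ meets $\bR I$ exactly once, it is a single translate of $T$. This is a contradiction.

\emph{Step 2: removing the skew part.} Let $M\in K_j\setminus K$, let $\xi$ be a unit vector, and let $a\in\bR^d$. Choose $M'\in K$ on the line $M+\bR\,\xi\otimes\xi$, and $M''\in K$ on the line $M+2\xi\otimes a+\bR\,\xi\otimes\xi$. With $\xi_{j+1}=\xi$ and $R_{j+1}$ large, both $(M+M'')/2$ and $(M'+M'')/2$ lie in $K_{j+1}$. They are distinct points of the line $M+\xi\otimes a+\bR\,\xi\otimes\xi$, so one of them is outside $K$.

We can therefore add the skew part of any $\xi\otimes a$ to that of $M$ and obtain a point of $K_{j+1}\setminus K$. Doing so for the $d$ coordinate directions produces a symmetric $S\in K_k\setminus K$. If $F(S)>0$, replace $S$ by $S-\delta I$ with $\delta>0$ small. Then $F_k^-(S)<0<F(S)\le F_k^+(S)$. If $F(S)<0$, use $S+\delta I$.
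\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity]
Suppose that $F$ is quasilinear and not conservative, and that $\alpha\le1/m$. By Lemma \ref{lem:obstruction}, the open set $\cO$ contains a state $(x_0,z_0,v_0)$ with $x_0\in\Omega$. Choose a quadratic polynomial $u$ with this state at $x_0$ and $F[u](x_0)\ne0$. Corollary \ref{cor:quasi}(a) applies on a small ball $\omega$ around $x_0$, with $g=u|_{\partial\omega}$.

Suppose that $F$ is fully nonlinear and $\alpha<1$. Take $w=(x_0,z_0,v_0)$ and $S$ from Lemma \ref{lem:geometry}. The inequalities there are strict, so we may assume $x_0\in\Omega$. Let $u$ be the quadratic polynomial with state $w$ at $x_0$ and Hessian $S$. Theorem \ref{thm:laminate} applies on a small ball around $x_0$, and $F[u](x_0)\ne0$.
\end{proof}

For Bellman equations we can identify all smooth limits.

\begin{corollary}\label{cor:bellman}
Let
\[
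F(x,z,v,M)=\max_{1\le l\le L}\{A_l(x):M+b_l(x)\cdot v+c_l(x)z-f_l(x)\},
\]
with smooth coefficients and symmetric positive definite $A_l$. Suppose that at every $x\in\bar\omega$, two of the matrices $A_l(x)$ are not proportional. Let $1\le p\le\infty$ and $\alpha<1$. A function $u\in C^2(\bar\omega)$ is a $(p,\alpha)$-limit if and only if $u=g$ on $\partial\omega$ and $F[u]\le0$.
\end{corollary}
\begin{proof}
Along a sequence satisfying the criteria, $V_n\to Du$ uniformly, and each expression inside the maximum is at most $|F[u_n,V_n]|$. These linear inequalities pass to the limit in distributions, which proves necessity.

Conversely, let $F[u]\le0$ and $x_0\in\bar\omega$. There are $l,l'$ and a unit vector $\xi$ such that $A_l(x_0)\xi$ and $A_{l'}(x_0)\xi$ are independent. Choose $a$ so that $A_l:(\xi\otimes a)=-A_{l'}:(\xi\otimes a)$ is large and positive at $x_0$. Then $F(x,u,Du,D^2u\pm\xi\otimes a)>0$ near $x_0$ for both signs. Finitely many such neighborhoods cover $\bar\omega$. Use their pairs $(\xi,|a|)$ as the list $(\xi_j,R_j)$. Since $F_k^+\ge F_j^+$ and $F_{j-1}^+\ge F$, we get $F_k^+[u]>0$ everywhere. Also $F_k^-[u]\le F[u]\le0$, so Theorem \ref{thm:laminate} applies.
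\end{proof}

\begin{remark}[Curl pathology]
The sequences in Theorems \ref{thm:quasi} and \ref{thm:laminate} are free of the derivative pathology of \cite{psk}, because the primary variable does not change at all. What fails is the link between $DV$ and $D^2u$. The gradient matching loss makes $V$ close to a gradient but does not make $DV$ close to a symmetric matrix. At small scales, the PDE loss is therefore a single constraint on $d$ free functions.
\end{remark}

\section{Convergence of Variable Splitting}\label{sec:conv}
We now give the positive results.
\begin{enumerate}
\item Section \ref{sec:analysis} proves the sufficiency part of Theorem \ref{thm:main}, including the $C^2$ regularity of the limit.
\item Section \ref{sec:curl} shows that a curl penalty removes the need for Criterion \ref{cr:conv} for a class that includes Bellman and Isaacs equations.
\end{enumerate}

\subsection{Convergence Analysis}\label{sec:analysis}
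The difficulty is that the error in the approximate conservation law \eqref{eq:approx} multiplies $DV_n$, on which we have no bound. We get around this by comparing the laws based at nearby points and summing over scales.

Let $\varphi$ be a smooth even probability density supported in $\bB_{1/2}(0)$, and write $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$. The infinite convolution $\rho=\varphi_1*\varphi_{1/2}*\varphi_{1/4}*\cdots$ is a smooth even probability density supported in $\bB_1(0)$. Its rescalings satisfy
\begin{equation}\label{eq:twoscale}
\rho_\ell=\varphi_\ell*\rho_{\ell/2}.
\end{equation}
For a pair $(u,V)$ and a point $y$, let $\mu_y$ and $\Phi_y$ denote the functions \eqref{eq:muPhi} with base state $w(y)$.

\begin{lemma}\label{lem:sewing}
Let $F$ be quasilinear, $1/m<\alpha\le1$, and $(u,V)\in C^1(\bar\omega)$. Put
\[
r=A(w):DV,\qquad H=1+|r|+|Du|,\qquad E_y=\mu_y(V)\,r-D\cdot[\Phi_y(w)],
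\]
and $\gamma=\min\{\alpha,m\alpha-1\}>0$. If $\ell\le1$ and $\bB_\ell(y)\subset\omega$, then
\begin{equation}\label{eq:sewing}
|(\rho_\ell*E_y)(y)|\le C\ell^\gamma(\rho_\ell*H)(y).
\end{equation}
The constant depends on $(u,V)$ only through a bound on its $C^{0,\alpha}$ norm.
\end{lemma}
\begin{proof}
Set $e_\ell(y)=(\rho_\ell*E_y)(y)$. We have $\Phi_y(x,z,V(y))=0$ for all $(x,z)$, and $\partial_v\Phi_y(w(y))=A(w(y))$. Hence $E_y(y)=0$. Since $E_y(x)$ is continuous in $(x,y)$, it follows that $e_\ell\to0$ uniformly as $\ell\to0$. We need no rate for this convergence.

Let $|y'-y|\le\ell/2$ and $|x-y'|\le\ell/2$. The states at $x$, $y$, and $y'$ are within $O(\ell^\alpha)$ of one another. Put $c=\mu_y(V(y'))=1+O(\ell^\alpha)$. If $d\ge3$, then $\mu_y=c\mu_{y'}=1$. If $d=2$, then
\[
\mu_y(v)-c\mu_{y'}(v)=c\big(e^{-\eta(w(y))\cdot(v-V(y'))}-e^{-\eta(w(y'))\cdot(v-V(y'))}\big).
\]
In both cases, for $v$ on the segment from $V(y')$ to $V(x)$,
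\begin{equation}\label{eq:mudiff}
\mu_y(v)-c\mu_{y'}(v)=O(\ell^{2\alpha}).
\end{equation}
Together with \eqref{eq:approx}, this gives $\partial_v(\Phi_y-c\Phi_{y'})(x,u(x),v)=O(\ell^{(m-1)\alpha})$ on the same segment. Integrating along it, we find
\[
(\Phi_y-c\Phi_{y'})(w(x))=\Phi_y(x,u(x),V(y'))+O(\ell^{m\alpha}).
\]
The $(x,z)$-derivatives of $\Phi_y(x,z,V(y'))$ are $O(|V(y')-V(y)|)$. So the divergence of the first term on the right is $O(\ell^\alpha)(1+|Du|)$. For the remainder, we move the divergence onto the mollifier, at the cost of a factor $\ell^{-1}$. Using \eqref{eq:mudiff} for the term containing $r$, we obtain
\[
\big|(\rho_{\ell/2}*E_y)(y')-c\,e_{\ell/2}(y')\big|\le C\ell^\alpha(\rho_{\ell/2}*H)(y')+C\ell^{m\alpha-1}\le C\ell^\gamma(\rho_{\ell/2}*H)(y').
\]

Multiply by $\varphi_\ell(y-y')$ and integrate in $y'$. By \eqref{eq:twoscale},
\[
|e_\ell(y)|\le(1+C\ell^\alpha)\,(\varphi_\ell*|e_{\ell/2}|)(y)+C\ell^\gamma(\rho_\ell*H)(y).
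\]
Iterate this inequality $J$ times, using \eqref{eq:twoscale} at each step. All balls involved lie in $\bB_\ell(y)$. The product $\prod_j(1+C2^{-j\alpha})$ and the sum $\sum_j2^{-j\gamma}$ converge, so
\[
|e_\ell(y)|\le C\sup|e_{2^{-J}\ell}|+C\ell^\gamma(\rho_\ell*H)(y).
\]
Let $J\to\infty$.
\end{proof}

We use two standard facts about an operator $L=a(x):D^2$ that is uniformly elliptic and has H\"older coefficients \cite[Theorems 9.11 and 9.19]{gt}. First, for $1<q<\infty$, the interior $W^{2,q}$ norm of $\psi$ is controlled by the $L^q$ norms of $\psi$ and $L\psi$. By scaling and Morrey's inequality, for $R\le1$ and $0<s<1$ this gives
\begin{equation}\label{eq:interior}
\|D\psi\|_{L^\infty(\bB_{R/2})}+R^s[D\psi]_{C^{0,s}(\bB_{R/2})}\le C\big(R^{-1}\|\psi\|_{L^\infty(\bB_R)}+R\|L\psi\|_{L^\infty(\bB_R)}\big).
\end{equation}
Second, if $\psi\in W^{2,q}_{\rm loc}$ and $L\psi$ is H\"older continuous, then $\psi\in C^2$.

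\begin{proof}[Proof of Theorem \ref{thm:main}, sufficiency]
Let $(u_n,V_n)$ satisfy both criteria and have limit $(u,V)$. Denote the states by $w_n$ and $w$. Then $F[u_n,V_n]\to0$ and $Du_n\to V$ in $L^1(\omega)$. Hence $Du=V$, and $u=g$ on $\partial\omega$.

\emph{Case (iv).} A sequence of $C^1$ functions that converges in $C^{0,1}$ converges in $C^1$. Thus $u\in C^2$ and $F[u]=0$.

\emph{Case (i).} With the coefficients evaluated at $w_n$, we have
\begin{equation}\label{eq:conslaw}
D\cdot[\Phi(w_n)]=\mu\,(F[u_n,V_n]-B)+\sum_i\partial_{x_i}\Phi_i+\partial_z\Phi\cdot Du_n .
\end{equation}
In the limit, $u$ is a Lipschitz weak solution of
\[
D\cdot[\Phi(x,u,Du)]=-\mu B+\sum_i\partial_{x_i}\Phi_i+\partial_z\Phi\cdot Du .
\]
This equation has smooth data, and $\partial_v\Phi=\mu A$ is elliptic. Lipschitz weak solutions of such equations are smooth in the interior \cite[Chapter 4]{lu}. Expanding the divergence gives $F[u]=0$.

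\emph{Cases (ii) and (iii).} By decreasing $\alpha$, we may assume that $1/3<\alpha<1/2$ if $d=2$, and that $1/2<\alpha<1$ if $d\ge3$. Apply Lemma \ref{lem:sewing} to $(u_n,V_n)$, with the divergence moved onto $\rho_\ell$. We have $r_n\to-B(w)$ and $H_n\to1+|B(w)|+|V|$ in $L^1$. Letting $n\to\infty$ with $\ell$ and $y$ fixed gives
\[
\left|\int\Big(\mu_y(V(x))B(w(x))\,\rho_\ell(y-x)+\Phi_y(w(x))\cdot D\rho_\ell(y-x)\Big)\dd x\right|\le C\ell^\gamma .
\]
The first term is $B(w(y))+O(\ell^\alpha)$. In the second term,
\[
\Phi_y(w(x))=A(w(y))(V(x)-V(y))+O(|w(x)-w(y)|^2).
\]
Put $u_\ell=\rho_\ell*u$ and $L=A(w):D^2$. We conclude that whenever $Du\in C^{0,\beta}_{\rm loc}$ with $\alpha\le\beta<1$,
\begin{equation}\label{eq:mollified}
|Lu_\ell+B(w)|\le C(\ell^\gamma+\ell^{2\beta-1})\quad\text{on compact subsets of }\omega,\text{ for small }\ell .
\end{equation}

We claim that we can take $\beta>1/2$. For $d\ge3$, take $\beta=\alpha$. For $d=2$, consider $\psi_\ell=u_\ell-u_{\ell/2}$. Since $\rho$ is even and $u\in C^{1,\alpha}$, we have $|\psi_\ell|\le C\ell^{1+\alpha}$. Estimate \eqref{eq:mollified} with $\beta=\alpha$ gives $|L\psi_\ell|\le C\ell^{2\alpha-1}$. Use \eqref{eq:interior} with $R=\ell^{1-\alpha/2}\ge\ell$ and $s=7/8$. Both terms on its right side are $O(\ell^{3\alpha/2})$. Hence, locally,
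\[
|D\psi_\ell(x)-D\psi_\ell(x')|\le C\ell^{3\alpha/2}\min\big\{1,(|x-x'|/\ell)^{7/8}\big\}.
\]
Summing over small dyadic $\ell$ shows that $Du\in C^{0,3\alpha/2}_{\rm loc}$. Since $\alpha>1/3$, this proves the claim.

With $\beta>1/2$, estimate \eqref{eq:mollified} says that $Lu_\ell\to-B(w)$ locally uniformly. The functions $u_\ell$ are then bounded in $W^{2,q}_{\rm loc}$. So $u\in W^{2,q}_{\rm loc}$ and $Lu=-B(w)$ almost everywhere. As $A(w)$ and $B(w)$ are H\"older continuous, $u\in C^2(\omega)$ and $F[u]=0$.
\end{proof}

\begin{remark}
The criterion in \cite{psk} is the $L^p$ convergence of $V_n$. Together with vanishing loss, it implies the $W^{1,p}$ convergence of $u_n$, as shown there. If the pairs are uniformly bounded, this is enough to pass to the limit in \eqref{eq:conslaw}. The sequences of Section \ref{sec:failure} also meet these conditions. Thus, for uniformly bounded sequences, the convergence theorem of \cite{psk} extends to $F$ if and only if $F$ is conservative.
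\end{remark}

Above the threshold, a bound can replace the assumption of convergence.

\begin{corollary}\label{cor:bounded}
Let $F$ be quasilinear, and suppose that \eqref{eq:pde} has at most one solution in $C^2(\omega)\cap C(\bar\omega)$. Let $(u_n,V_n)$ satisfy Criterion \ref{cr:loss} and be bounded in $C^{0,\alpha}(\bar\omega)$. Assume that $\alpha>1/m$, or that $F$ is conservative and $\alpha>0$. Then a solution $u^*$ exists, and $(u_n,V_n)\to(u^*,Du^*)$ uniformly.
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence that converges in $C^{0,\alpha'}$ for all $\alpha'<\alpha$. Theorem \ref{thm:main} and uniqueness identify its limit.
\end{proof}

\subsection{A Curl Penalty}\label{sec:curl}
For fully nonlinear equations, Theorem \ref{thm:laminate} shows that even a Lipschitz bound on the networks does not help. A remedy is to penalize $\curl V$, as in \cite{lm1,lm2}. This uses only first derivatives of $V$. The following estimate combines that idea with the maximum principle and needs no Cordes or convexity condition.

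\begin{proposition}\label{prop:curl}
Suppose that $\nu$ and $\Lambda$ in Assumption \ref{as:ell} are independent of the state, and that $F$ is uniformly Lipschitz in $(z,v)$ and nonincreasing in $z$. Let $u^*\in C(\bar\omega)$ be a viscosity solution of \eqref{eq:pde}, and let $d<p<\infty$. Then all $(u,V)\in C^\infty(\bar\omega)$ satisfy
\[
\|u-u^*\|_{L^\infty(\omega)}\le C\Big(\|F[u,V]\|_{L^p(\omega)}+\|Du-V\|_{L^p(\omega)}+\|\curl V\|_{L^p(\omega)}+\|u-g\|_{L^\infty(\partial\omega)}\Big),
\]
with $C$ independent of $(u,V)$.
\end{proposition}
\begin{proof}
Let $\delta$ be the sum in parentheses. Take the Helmholtz decomposition $V-Du=Dq+Y$, where $q$ has mean zero, $D\cdot Y=0$, and $Y$ is tangent to $\partial\omega$. Both parts are smooth, and $\curl Y=\curl V$. The $L^p$ bound for this decomposition and Gaffney's inequality \cite{iss} state that
\[
\|q\|_{W^{1,p}}+\|Y\|_{L^p}\le C\|V-Du\|_{L^p},\qquad\|DY\|_{L^p}\le C\big(\|\curl Y\|_{L^p}+\|Y\|_{L^p}\big).
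\]
Hence $\|q\|_{L^\infty}+\|Y\|_{W^{1,p}}\le C\delta$. The function $\tilde u=u+q$ has gradient $V-Y$, so $\|F[\tilde u]\|_{L^p}\le C\delta$ and $\|\tilde u-g\|_{L^\infty(\partial\omega)}\le C\delta$.

Let $e=u^*-\tilde u$, and let $\mathcal M^+$ be a Pucci maximal operator that dominates the increments of $F$ on symmetric matrices. On $\{e>0\}$,
\[
\mathcal M^+(D^2e)+C|De|\ge-|F[\tilde u]|
\]
in the viscosity sense. The Aleksandrov--Bakelman--Pucci estimate \cite{ccks} gives
\[
\sup_\omega e\le\sup_{\partial\omega}e^++C\|F[\tilde u]\|_{L^d(\omega)}\le C\delta .
\]
The same argument applies to $-e$, and the bound on $q$ finishes the proof.
\end{proof}

\subsection{Discussion and Implications}
\begin{itemize}
\item \textbf{Splitting can create the failure.}
With $V=Du$, Proposition \ref{prop:curl} is the usual stability estimate for the ordinary PINN residual. For the Bellman equations of Corollary \ref{cor:bellman} with $c_l\le0$, the ordinary $L^\infty$ loss therefore controls the error. The split loss cannot distinguish the solution from any smooth supersolution with the same boundary values.

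\item \textbf{The class can be computed before training.}
For $e^{D_1uD_2u}D_{11}u+D_{22}u=0$ in the plane, the unnormalized coefficients give $\eta=v_1\,\dd v_2$. For $e^{D_2u}D_{11}u+D_{22}u+D_{33}u=0$ in space, the vector $\xi=(1,0,1)$ gives $\theta_\xi\wedge\dd\theta_\xi=e^{v_2}\,\dd v_3\wedge\dd v_2\wedge\dd v_1$. In both cases $\cO=\cW$. With $g=0$ the only solution is zero, but every smooth function vanishing on the boundary is a limit. In contrast, the planar equation $e^{D_2u}D_{11}u+D_{22}u=0$ is conservative, with integrating factor $e^{-v_2}$.

\item \textbf{Rewriting the residual is not a general cure.}
Adding multiples of the entries of $\curl V$ to the residual preserves the PDE and may change the class of a quasilinear $F$. It cannot make the three-dimensional example conservative. If it did, the symmetric part of $\partial_v\Phi$ would be $e=\mu\operatorname{diag}(e^{v_2},1,1)$ with $\mu>0$. A diagonal symmetrized gradient satisfies $\partial_j^2e_{ii}+\partial_i^2e_{jj}=0$ for $i\neq j$. So $\mu$ would be positive and harmonic in $(v_2,v_3)$, hence independent of these variables. The other two relations would then give $\partial_2^2e_{11}=\partial_3^2e_{11}$, which is false. Likewise, an equation that is fully nonlinear on symmetric matrices remains so under every extension.

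\item \textbf{The Monge--Amp\`ere equation.}
The residual $\det DV-1$, of the form used in \cite{lyu}, does not satisfy Assumption \ref{as:ell}, but it also has spurious limits. On a planar domain with closure in $\{x_1>0\}$, the fields $V_n=n^{-1}\sqrt{2x_1}\,(\cos n^2x_2,\sin n^2x_2)$ satisfy $\det DV_n=1$ and tend uniformly to zero. Thus $u=0$ is a limit for $\det D^2u=1$ with $g=0$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We classified the elliptic equations for which a vanishing variable splitting loss and convergence of the networks certify a solution. Uniform convergence is enough exactly for conservative equations. Other quasilinear equations need a H\"older exponent above $1/3$ in the plane and above $1/2$ in higher dimensions, and both endpoints fail. For fully nonlinear equations, no exponent below one is enough. For Bellman and Isaacs equations satisfying the hypotheses of Proposition \ref{prop:curl}, a curl penalty gives an error bound while keeping the loss first order.

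These results concern the continuous loss, as in \cite{psk}. They show what a small loss can certify, and they do not say that a particular optimizer will find the oscillating sequences. It remains open how often training does so. We also do not know the thresholds for degenerate equations, for systems, or for higher-order splittings.

\end{document}
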